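# Spurious Cross-Domain Effects in Endogeneity-Aware Cognitive Diagnostic Models: Sharp Thresholds under Residual Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The endogeneity-aware cognitive diagnostic model (EACDM) regresses one block of binary attributes on another and treats the regressed attributes as conditionally independent. We show that when this assumption fails, maximum likelihood and the posterior can report cross-domain effects between independent domains, however large the sample. For arbitrary $Q$-matrices, a regular null fit loses local optimality when a dependence index multiplied by the unreliability of the exogenous block exceeds one. For a known simple-structure endogenous $Q$-matrix and correctly specified margins, we determine exactly how many endogenous attributes can be fitted before some residual dependence produces a spurious effect. Under a separation condition, this number is only linear in the length of the exogenous test, although the local threshold is exponential. For one exogenous attribute of prevalence one half, measured by sufficiently many binary items with jointly estimated parameters, the threshold equals one plus the total correlation of those items in bits. Spurious effects can also occur when the $Q$-matrices are learned, or when all item parameters are fixed at their true values.

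## 1 Introduction

Clinical batteries often cover several symptom domains, and a basic question is whether those domains are related. Huang, Ouyang and Kang (2026) introduced the EACDM for this purpose and applied it to motor and non-motor items from the Parkinson's Progression Markers Initiative (PPMI). Each domain has its own binary attributes. The $K_1$ endogenous attributes follow independent logistic regressions on the $K_2$ exogenous attributes and on covariates, and all parameters are estimated jointly. The authors list conditional independence as a limitation but do not study its consequences.

With an observed regressor, the consequences would be mild: working independence affects standard errors but leaves marginal regression coefficients consistent (Liang and Zeger, 1986). A latent regressor is partly defined by the outcomes it is meant to predict. This is called interpretational confounding (Burt, 1976), and it motivates two-step estimation (Bakk and Kuha, 2018; Kuha and Bakk, 2023) and modular Bayesian inference (Liu, Bayarri and Berger, 2009). The closest earlier work consists of simulation studies showing that a misspecified outcome model can bias stepwise latent class estimators (Asparouhov and Muthén, 2014; Bakk and Vermunt, 2016). Ma et al. (2026) compare joint and stepwise fitting of dynamic diagnostic models. We know of no earlier result that determines when such feedback creates an effect where there is none.

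This paper studies that question. Suppose the two domains are independent, while the endogenous attributes depend on one another. Does the fitted EACDM find that the cross-domain coefficients are zero? It need not, because whatever the exogenous items leave uncertain about their attributes can serve as a random effect for the other block.

There are three main results. First, we give a local threshold for arbitrary $Q$-matrices, and the null distribution of the likelihood ratio below it. Second, for a known simple-structure endogenous block with correct margins, we give a necessary and sufficient condition for the null fit to be globally optimal under every residual dependence. Third, we evaluate this condition for long exogenous tests that separate the profiles. The required test length is linear in $K_1$, whereas the local analysis suggests that a logarithmic length would do.

Section 2 defines the problem and Section 3 states the results. Section 4 gives numerical values, Section 5 returns to the PPMI analysis, and Section 6 discusses limitations. The proofs follow in the Supplementary Material.

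## 2 Model Setup

### 2.1 Working Model

Let $X$ denote the endogenous responses and $\alpha\in\{0,1\}^{K_1}$ their attributes. Let $W=(W_1,\dots,W_J)$ denote the exogenous responses and $A\in\{0,1\}^{K_2}$ their attributes. Items are independent given the attributes. Each follows a fixed-threshold ordinal probit model with an intercept and nonnegative main-effect loadings on its own block. The supports of the loadings are the matrices $Q_1$ and $Q_2$.

Write $\xi$ for the endogenous item parameters. Write $\psi$ for the exogenous item parameters together with the strictly positive distribution of $A$. Given $A$ and a covariate vector $Z$ that includes an intercept, the working model takes the $\alpha_k$ to be independent, with
$$
\Pr(\alpha_k=1\mid A,Z)=\sigma(\lambda_k^\top Z+\gamma_k^\top A),\qquad \sigma(u)=(1+e^{-u})^{-1}.
$$
Let $\gamma$ be the matrix with rows $\gamma_k^\top$, and let $\theta=(\xi,\psi,\lambda,\gamma)$.

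The coefficients $(\lambda,\gamma)$ are unrestricted, while $\xi$ and $\psi$ range over sets $\Xi$ and $\Psi$ chosen by the analyst. This covers learned $Q$-matrices, known $Q$-matrices and fixed item parameters. The limiting log likelihood is
$$
\ell(\theta)=E\log p_\theta(X,W\mid Z).
$$
Throughout, $P$ and $E$ refer to the true population and logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence.

### 2.2 Independent Domains and Spurious Fits

We consider the following conditions on the population.

- **(C1)** $(X,\alpha,Z)$ is independent of $(W,A)$, and $Z$ takes finitely many values.
- **(C2)** $(W,A)$ follows the exogenous model at some $\psi_0\in\Psi$.
- **(C3)** Given $(\alpha,Z)$, the responses $X$ follow the endogenous measurement model at some $\xi_0$. Each item measures exactly one attribute, and each attribute has at least one item. Moreover, $P(\alpha_k=1\mid Z)=\sigma(\lambda_{0k}^\top Z)$ for every $k$.

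Conditions (C1) and (C2) are always in force, and (C3) is used only where stated. Under all three, the only misspecification is dependence among the $\alpha_k$ given $Z$, and we put $\theta_0=(\xi_0,\psi_0,\lambda_0,0)$. The fit is called *confirmatory* if $\Xi$ consists of all item parameters with the true $Q_1$.

**Definition 1.** The fit is *spurious* if $\sup_\theta\ell(\theta)>\sup_{\theta:\gamma=0}\ell(\theta)$.

The practical meaning of this definition follows from a standard argument (Berk, 1966).

**Lemma 1.** *Suppose the fit is spurious and $N$ independent subjects are observed. There is $\delta>0$ such that, almost surely, any maximum likelihood estimate has $\|\hat\gamma\|>\delta$ for all large $N$. Under any fixed proper prior with full support, the posterior probability of $\{\|\gamma\|\le\delta\}$ almost surely tends to zero exponentially in $N$.*

## 3 Conditions for Spurious Effects

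### 3.1 Local Threshold

Suppose that $\theta^*=(\xi^*,\psi_0,\lambda^*,0)$ maximizes $\ell$ subject to $\gamma=0$. Let $h(u)$ be the working log probability of $X$ under $\xi^*$ when the $K_1$ logits equal $u$. Evaluating derivatives at $u_k=\lambda_k^{*\top}Z$, put
$$
s=\nabla h,\qquad \Omega_0=-E\nabla^2h,\qquad \Omega_1=E\,ss^\top .
$$
Assume $\Omega_0$ is positive definite, and let $\omega_1\ge\dots\ge\omega_{K_1}$ be the eigenvalues of $\Omega_0^{-1}\Omega_1$. They all equal one if the null model is correct.

For the exogenous block, let $\rho_1\le\dots\le\rho_{K_2}$ be the eigenvalues of $\operatorname{Cov}(A)^{-1}\operatorname{Cov}\{E(A\mid W)\}$. Thus $\rho_1$ is the reliability of the worst measured linear combination of exogenous attributes.

**Proposition 1 (Local Threshold).** *In this setting, the following hold for arbitrary $Q$-matrices.*

*(a) If $\omega_1(1-\rho_1)>1$, then $\theta^*$ is not a local maximum of $\ell$, and the fit is spurious.*

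*(b) Suppose $\omega_1(1-\rho_1)<1$, and suppose $\theta^*$ is an interior maximum of the null model with nonsingular Hessian in its free parameters. Then $\theta^*$ is a strict local maximum of $\ell$. The likelihood ratio statistic for $\gamma=0$, computed from the local maximizers near $\theta^*$, converges in distribution to*
$$
\sum_{k=1}^{K_1}\sum_{l=1}^{K_2}\frac{\omega_k\rho_l}{1-\omega_k(1-\rho_l)}\,\chi^2_{kl},\tag{1}
$$
*where the $\chi^2_{kl}$ are independent chi-square variables with one degree of freedom.*

Weighted chi-square limits are standard under misspecification (Kent, 1982; White, 1982). The content of (1) is the form of the weights. With an observed regressor they reduce to $\omega_k$, whereas with a latent regressor the denominator can approach zero.

For a confirmatory fit under (C3), we may take $\theta^*=\theta_0$. The information identity for each attribute then gives $\Omega_0=\operatorname{diag}(\Omega_1)$, so the $\omega_k$ are eigenvalues of a correlation matrix and $\omega_1\le K_1$. The local condition therefore holds under every residual dependence when $K_1<1/(1-\rho_1)$.

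### 3.2 Global Threshold

Let $\mathcal F$ be the set of functions on $\{0,1\}^{K_2}$ of the form
$$
f(a)=r_0+(r_1-r_0)\,\sigma(c+v^\top a),\qquad 0<r_0<r_1<1 .
$$
These are the success probabilities that a binary item measuring one endogenous attribute can have in the working model. The set is closed under $f\mapsto1-f$ and under multiplication by constants in $(0,1)$. Define
$$
D(\psi)=E\log\frac{P(W)}{p_\psi(W)},\qquad
\Lambda_\psi(g)=E\log\sum_a p_\psi(a\mid W)\,e^{g(a)},
$$
$$
G_t(p,f,\psi)=p\,\Lambda_\psi\!\Big(t\log\frac fp\Big)+(1-p)\,\Lambda_\psi\!\Big(t\log\frac{1-f}{1-p}\Big)-D(\psi).
$$
For integer $t$, this is the gain over the null fit when the endogenous data are $t$ identical copies of one Bernoulli$(p)$ response.

**Definition 2.** The *capacity* of the exogenous block is
$$
K^*(\Psi)=\sup\{t>0:\ G_t(p,f,\psi)\le0\text{ for all }p\in(0,1),\ f\in\mathcal F,\ \psi\in\Psi\}.
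$$

We write $K^\circ=K^*(\{\psi_0\})$ for the capacity when the exogenous model is known. We also use the explicit quantity
$$
K^+=\min_{l\le K_2,\ x\in\{0,1\}}\frac{E\{-\log P(A_l=x\mid W)\}}{-\log P(A_l=x)} .
$$

**Proposition 2 (Global Threshold).** *Fix an exogenous block satisfying (C2).*

*(a) If $K_1\le K^*(\Psi)$, the confirmatory fit is not spurious for any population satisfying (C1)–(C3). If $K_1<K^*(\Psi)$, every maximizer of $\ell$ in that fit has $\gamma=0$.*

*(b) If $K_1>K^*(\Psi)$, the confirmatory fit is spurious for some population satisfying (C1)–(C3). This population has no covariates, gives positive probability to every profile, and has at least three binary items per endogenous attribute. If in addition $K_2=1$ or $K_1>K^+$, it can be chosen so that the fit is spurious for every $\Xi$ containing $\xi_0$.*

*(c) We have $1\le K^*(\Psi)\le K^\circ\le K^+$, and*
$$
K^\circ=\sup\big\{t>0:\ E\log E\{f(A)^t\mid W\}\le t\log Ef(A)\ \text{ for all }f\in\mathcal F\big\}.\tag{2}
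$$
*If $K_1>K^\circ$ and $\eta>0$, the populations in (b) can be chosen so that $D(\psi)\le\eta$ whenever $\ell(\theta)\ge\ell(\theta_0)$.*

Parts (a) and (b) give an exact threshold that depends only on the exogenous block. The proof of (a) applies Jensen's inequality twice, first to remove endogenous measurement noise and then to replace arbitrary dependence by perfect dependence.

The last sentence of (b) covers a learned $Q_1$, as in Huang et al. (2026). It also covers item parameters fixed at their true values, which is the large-sample idealization of two-step estimation. By (c), above $K^\circ$ a spurious effect can arise with arbitrarily little misfit in the exogenous items.

### 3.3 Dependence on Test Length

We now let the number $J$ of exogenous items grow under a separation condition.

- **(C4)** For a fixed $\varepsilon>0$, all true exogenous profile probabilities and conditional category probabilities are at least $\varepsilon$. For any two distinct profiles, at least $\varepsilon J$ items have conditional distributions at total variation distance $\varepsilon$ or more.

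Let $g_{aj}$ be the distribution of $W_j$ given $A=a$. Define the total correlation and the separation of the test by
$$
T=\sum_{j}H(W_j)-H(W),\qquad L=\min_{a\ne a'}\sum_j\mathrm{KL}(g_{aj}\,\|\,g_{a'j}).
$$

**Proposition 3 (Capacity of Long Tests).** *Under (C2) and (C4), there are positive constants $c,C,J_0$, depending only on $\varepsilon$, such that the following hold for $J\ge J_0$.*

*(a) For every $\Psi$ containing $\psi_0$,*
$$
cJ\le K^*(\Psi)\le K^+\le CJ,\qquad\text{whereas}\qquad \frac1{1-\rho_1}\ge e^{cJ}.
$$

*(b) Suppose $K_2=1$, $P(A=1)=1/2$, the exogenous items are binary, and $\Psi$ is unrestricted. Then*
$$
K^*(\Psi)=1+\frac{T}{\log2}.\tag{3}
$$
*The inequality "$\le$" in (3) holds for every $J$. Moreover, $K^\circ=\{1+o(1)\}L/(2\log2)$ as $J\to\infty$.*

For $CJ<K_1<e^{cJ}$, there are thus populations that satisfy the local condition and still give a spurious fit. The curvature of the likelihood at the null gives no warning in these cases.

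Formula (3) is an exact equality. Detaching $A$ from its own items costs $T$, and using it to encode one bit shared by $K_1$ attributes gains $(K_1-1)\log2$. The work in the proof is to show that no partial reassignment of $A$ becomes profitable earlier.

## 4 Numerical Illustration

Consider one exogenous attribute of prevalence $1/2$, measured by $J$ binary items with success probabilities $0.2$ and $0.8$. The entries of Table 1 are finite sums over the total score.

**Table 1.** Upper bounds on the global thresholds, compared with the local threshold.

| $J$ | Reliability $\rho_1$ | $1+T/\log2$ | $K^+$ | $1/(1-\rho_1)$ |
|---|---|---|---|---|
| 3 | 0.66 | 1.24 | 2.21 | 2.95 |
| 5 | 0.81 | 1.63 | 3.24 | 5.25 |
| 9 | 0.94 | 2.59 | 5.48 | 15.4 |

With nine items, the local condition holds for up to fifteen endogenous attributes. Yet joint estimation can be spurious with three, and estimation with known item parameters can be spurious with six.

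## 5 Implications for the PPMI Analysis

Given $(A,Z)$, the working model has independent attributes and nonnegative loadings. By the inequality of Harris (1960), any two motor items are then nonnegatively correlated, whatever $K_1$ and $Q_1$ are. A negative association between left-side and right-side items given $Z$ can therefore be reproduced only through $\gamma\ne0$. Such an association is plausible in a disease with asymmetric onset.

Huang et al. (2026, Table S4) report a non-motor attribute with coefficient $-0.788$ for right-side impairment and $1.346$ for left-side impairment. It is one of three attributes that they describe as overlapping, so some contrast among them may have low reliability. This pattern is compatible with the mechanism of Proposition 1. We have not reanalysed the data and do not claim that these coefficients are artifacts.

A natural check is to refit with one motor attribute at a time, using items specific to that attribute. Since $K^*(\Psi)\ge1$, such a fit is never spurious under (C1)–(C3).

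## 6 Discussion

The results have four main limitations. First, the capacity is a worst-case quantity. The examples use strongly dependent and accurately measured attributes, and a given population may tolerate a larger $K_1$. Second, the guarantee in Proposition 2(a) needs a known simple-structure $Q_1$. With cross-loadings or a learned $Q_1$, we have the local and negative results but no global guarantee. Third, we do not know whether equality in (3) holds for short tests, and $J_0$ is not explicit. Finally, we study independent domains only. The distortion of effects that are truly nonzero remains to be quantified.

# Supplementary Material: Main Proofs

## S1 Proof of Lemma 1

Let $\ell_0=\sup_{\gamma=0}\ell$ and $\Delta=\sup\ell-\ell_0>0$. Use the entrywise $\ell^1$ norm. Setting $\gamma$ to zero changes every log probability by at most $\|\gamma\|$, so $\ell\le\ell_0+\Delta/4$ on $\{\|\gamma\|\le\Delta/4\}$.

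The sample space is finite. Almost surely, each empirical cell frequency is at least $1-o(1)$ times its probability. Since $\log p_\theta\le0$, the average log likelihood satisfies $\ell_N\le\{1-o(1)\}\ell$ uniformly in $\theta$. Hence $\ell_N\le\ell_0+\Delta/4+o(1)$ on $\{\|\gamma\|\le\Delta/4\}$.

On a small neighbourhood of a point where $\ell>\ell_0+3\Delta/4$, we eventually have $\ell_N\ge\ell_0+\Delta/2$. This neighbourhood has positive prior mass, so both claims hold with $\delta=\Delta/4$. ∎

## S2 Proof of Proposition 1

Let $\mu=EA$, $\Sigma=\operatorname{Cov}(A)$ and $V=E\operatorname{Cov}(A\mid W)$. Reparametrize the intercepts so that the logits are $\lambda_k^\top Z+\gamma_k^\top(A-\mu)$. Hold the other parameters at $\theta^*$, and write $u$ for the null logits. Then
$$
\ell=E\log P(W)+E\log\sum_aP(a\mid W)\exp\big[h\{u+\gamma(a-\mu)\}\big].
$$
The score for $\gamma$ at zero is $s\,m^\top$, where $m=E(A\mid W)-\mu$. It has mean zero by (C1).

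The second derivative of the logarithm in direction $\gamma$ has two terms. One is the conditional mean of $(A-\mu)^\top\gamma^\top\nabla^2h\,\gamma(A-\mu)$, and the other is the conditional variance of $s^\top\gamma A$, both given $(X,Z,W)$. By (C1), their expected sum is
$$
-\operatorname{tr}(\gamma^\top\Omega_0\gamma\Sigma)+\operatorname{tr}(\gamma^\top\Omega_1\gamma V).
$$
Choose linear coordinates in which $\Omega_0$ and $\Sigma$ are identity matrices, $\Omega_1=\operatorname{diag}(\omega_k)$ and $V=\operatorname{diag}(1-\rho_l)$. The quadratic form becomes
$$
-\sum_{k,l}\{1-\omega_k(1-\rho_l)\}\gamma_{kl}^2 .\tag{S1}
$$
If $\omega_1(1-\rho_1)>1$, then $\ell$ exceeds $\ell(\theta^*)$ at nearby points along $\gamma_{11}$. Since $\theta^*$ maximizes the null model, this proves (a).

For general $(\xi,\psi,\lambda)$, the gradient in $\gamma$ at $\gamma=0$ is
$$
E(s_{\xi,\lambda})\;E\{E_\psi(A\mid W)-\mu\}^\top .
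$$
Both factors vanish at $\theta^*$, the first by optimality of the intercepts. All mixed second derivatives between $\gamma$ and the other parameters therefore vanish there. Under the assumptions of (b), the full Hessian is block diagonal and negative definite.

The usual quadratic expansion now applies. The likelihood ratio statistic equals $\zeta_N^\top\mathcal H^{-1}\zeta_N+o_P(1)$, where $\zeta_N$ is the normalized score for $\gamma$ and $-\mathcal H$ is the matrix of (S1). The variables $s_km_l$ are uncorrelated with variances $\omega_k\rho_l$. The central limit theorem gives (1). ∎

## S3 Proof of Proposition 2

Write $f(1\mid a)=f(a)$ and $f(0\mid a)=1-f(a)$. If $B\sim\text{Bernoulli}(p)$ is independent of $(A,W)$, then
$$
G_t(p,f,\psi)=E\log\sum_a\frac{p_\psi(a,W)}{P(W)}\Big\{\frac{f(B\mid a)}{P(B)}\Big\}^t .\tag{S2}
$$

**Step 1. Basic properties.** By (S2), $-G_1$ is a divergence, so $K^*(\Psi)\ge1$. Also $K^*(\Psi)\le K^\circ$, because $\psi_0\in\Psi$.

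The function $\Lambda_\psi$ is convex and vanishes at zero. Hence $G_t/t$ is nondecreasing in $t$. It is strictly increasing when $f$ is nonconstant, since every $p_\psi(a\mid w)$ is positive. By continuity, $G_t\le0$ for all $t\le K^*(\Psi)$.

If the inequality in (2) holds for all $f$, apply it to $f$ and $1-f$. With $m=Ef(A)$, this gives
$$
G_t(p,f,\psi_0)\le t\Big\{p\log\frac mp+(1-p)\log\frac{1-m}{1-p}\Big\}\le0 .
$$
Conversely, the gradient of $\Lambda_{\psi_0}$ at zero is the distribution of $A$. Therefore, as $\delta\to0$,
$$
G_t(\delta m,\delta f,\psi_0)=\delta m\{\Lambda_{\psi_0}(t\log f)-t\log m\}+O(\delta^2).\tag{S3}
$$
If the inequality fails for $f$, then (S3) is positive for small $\delta$. This proves (2).

Now let $f$ depend only on $a_l$ and tend to the indicator of $\{a_l=x\}$. The expression in braces in (S3) tends to
$$
E\log P(A_l=x\mid W)-t\log P(A_l=x).
$$
For $t>K^+$, this is positive for some $(l,x)$. Thus $K^\circ\le K^+$.

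**Step 2. Proof of (a).** Let $X_k$ collect the items measuring $\alpha_k$. At $\theta_0$, the working distribution is $P(w)\prod_kP(x_k\mid z)$. For any $\theta$, put $R_k(a)=p_\theta(X_k\mid a,Z)/P(X_k\mid Z)$. Then
$$
\ell(\theta)-\ell(\theta_0)=-D(\psi)+E\log\sum_ap_\psi(a\mid W)\prod_kR_k(a).
$$
By Bayes' rule, $E\{R_k(a)\mid\alpha,Z,W\}=f_k(\alpha_k\mid a)/P(\alpha_k\mid Z)$, where
$$
f_k(a)=\sum_xp_\theta(X_k=x\mid a,Z)\,P(\alpha_k=1\mid X_k=x,Z).
$$
Expanding the working mixture shows that $f_k(a)=r_0+(r_1-r_0)\sigma(\lambda_k^\top Z+\gamma_k^\top a)$, with
$$
r_b=\sum_xp_\xi(x\mid\alpha_k=b)\,P(\alpha_k=1\mid X_k=x,Z).
$$
Probit items with positive loadings have strictly monotone likelihood ratios. The true posterior in this sum thus increases in each response, and the working responses increase stochastically in $b$. Hence $0<r_0<r_1<1$. So $f_k\in\mathcal F$ for each value of $Z$, and $f_k$ is nonconstant if $\gamma_k\ne0$.

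The $X_k$ are independent given $(\alpha,Z,W)$. Apply Jensen's inequality to the logarithm, and then use the convexity of $\Lambda_\psi$:
$$
\begin{aligned}
\ell(\theta)-\ell(\theta_0)
&\le-D(\psi)+E\,\Lambda_\psi\Big(\sum_k\log\frac{f_k(\alpha_k\mid\cdot)}{P(\alpha_k\mid Z)}\Big)\\
&\le\frac1{K_1}\sum_kE\,G_{K_1}\big(P(\alpha_k=1\mid Z),f_k,\psi\big).
\end{aligned}
$$
By Step 1, this is nonpositive if $K_1\le K^*(\Psi)$. It is negative if $K_1<K^*(\Psi)$ and $\gamma\neq0$.

**Step 3. Proof of (b) for the confirmatory fit.** Choose $(p,f,\psi)$ with $G_{K_1}(p,f,\psi)>0$. Consider the limiting population in which every $\alpha_k$ equals $B$. Each attribute has one item that copies it and two items that are independent fair coins.

Fit the first item with success probability $f(a)$ and the other two as fair coins. The resulting log likelihood exceeds
$$
-\sum_kH(X_k)-H(W)\tag{S4}
$$
by $G_{K_1}(p,f,\psi)$. In every population without covariates, (S4) bounds the confirmatory null likelihood from above.

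The fitted cell probabilities are positive, so the strict inequality survives small perturbations of the population and of the fit. We may therefore make all profile probabilities positive and all active loadings positive and finite.

**Step 4. Proof of (b) for arbitrary $\Xi$.** If $K_2=1$ or $K_1>K^+$, the function $f$ can be taken to depend on one coordinate, by Step 1. It is then exactly logistic. Choose a strictly positive distribution $\nu$ for $\alpha$, so close to that of $(B,\dots,B)$ that
$$
E\log\sum_ap_\psi(a,W)\prod_kf(\alpha_k\mid a)>-\sum_kH(\alpha_k)-H(W).\tag{S5}
$$
Give each attribute $n$ binary items that copy it exactly, and let $x^b$ be the response pattern of profile $b$. We claim that, uniformly over null models with any $Q_1$,
$$
E\log p_\theta(X)\le-\sum_kH(\alpha_k)+o(1)\qquad(n\to\infty).\tag{S6}
$$

It suffices to consider models with $E\log p_\theta(X)\ge-K_1\log2$. For these, $p_\theta(x^b)\ge c_1:=2^{-K_1/\min\nu}$ for all $b$. Each $b$ therefore has a working profile $\tau(b)$ with $p_\xi(x^b\mid\tau(b))\ge c_1$.

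Suppose $\tau(b)\le\tau(b')$ coordinatewise, but $b_k=1$ and $b'_k=0$. Working success probabilities are monotone in the profile. Each of the $n$ items of attribute $k$ then contributes at most $1/4$ to the product
$$
p_\xi(x^b\mid\tau(b))\,p_\xi(x^{b'}\mid\tau(b')).
$$
This gives $c_1^2\le4^{-n}$, which is false for large $n$. Thus $\tau(b)\le\tau(b')$ implies $b\le b'$. It follows that $\tau$ is a bijection and that $\tau^{-1}$ preserves order. An order-preserving bijection of the finite cube onto itself is a permutation of coordinates.

The same product bound gives $p_\xi(x^b\mid\tau(b'))\le4^{-n}/c_1$ for $b'\ne b$. Hence $p_\theta(x^b)\le\nu'(b)+4^{-n}/c_1$, where $\nu'(b)$ is the working probability of $\tau(b)$. Since $p_\theta(x^b)\ge c_1$, we obtain $p_\theta(x^b)\le\{1+o(1)\}\nu'(b)$. The distribution $\nu'$ is a product, so (S6) follows.

Fix $n\ge3$ so large that the error in (S6) is below the gap in (S5). Now give each item a small error probability $\delta$. Each original cell keeps at least $1-o(1)$ of its mass as $\delta\to0$, and $\log p_\theta\le0$. The null supremum therefore increases by at most $o(1)$.

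Finally, consider the fit that uses $\xi_0$, $\psi$ and $\Pr(\alpha_k=1\mid a)=f(a)$. Its cell probabilities are within constant factors of the true ones, uniformly in $\delta$. Cells whose mass vanishes thus contribute nothing in the limit, and its log likelihood tends to the left side of (S5). For small $\delta$, the fit is spurious for every $\Xi$ containing $\xi_0$.

**Step 5. Completion of (c).** If $K_1>K^\circ$, then (S3) allows $p$ to be arbitrarily small in Steps 3 and 4. Whenever $\ell(\theta)\ge\ell(\theta_0)$, data processing gives
$$
D(\psi)\le\mathrm{KL}(P\,\|\,p_\theta)\le\mathrm{KL}(P\,\|\,p_{\theta_0})\le\sum_kH(\alpha_k)-H(\alpha).
$$
The right side can be made arbitrarily close to $(K_1-1)H(B)$, which tends to zero with $p$. ∎

## S4 Proof of Proposition 3

Constants depend only on $\varepsilon$ and, where it appears, on $\kappa$. By (C4), the numbers of profiles and categories are at most $1/\varepsilon$. Together with Pinsker's inequality, (C4) also gives $2\varepsilon^3J\le L\le J\log(1/\varepsilon)$.

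**Step 1. Reduction to an entropy inequality.** We use the variational form of a mixture likelihood (Neal and Hinton, 1998). Its link with total correlation appears in Ver Steeg and Galstyan (2014), and a general duality between norm and entropy inequalities appears in Carlen and Cordero-Erausquin (2009).

Given $(B,W)$, draw a profile $U$ with probabilities proportional to the summands in (S2). Extend $P$ to include $U$. Then
$$
G_t=t\,E\log\frac{f(B\mid U)}{P(B)}-E\log\frac{P(W)P(U\mid B,W)}{p_\psi(U,W)} .\tag{S7}
$$
The first expectation is at most $I(B;U)$. Among latent class distributions, $E\log q(U,W)$ is maximized by
$$
q(u,w)=P(U=u)\prod_jP(w_j\mid U=u).
$$
Substituting this $q$ for $p_\psi$ gives $G_t\le t\,I(B;U)-\mathcal E$, where
$$
\mathcal E=E\log\frac{P(W)P(U\mid B,W)}{q(U,W)}=T-M+I(B,W;U),\qquad M=\sum_jI(W_j;U).\tag{S8}
$$
To prove $K^*(\Psi)\ge t$, it therefore suffices to show that $\mathcal E\ge t\,I(B;U)$ for all such $(B,U)$. Let $e$ be the smallest error probability in predicting $A$ from $U$.

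**Step 2. A bound near the true classes.** Put $c_0=1/(2\log2)$ in the setting of (b), and $c_0=\varepsilon/2$ otherwise.

**Lemma S1.** *For $\kappa\in(0,1)$ there is $\eta>0$ such that the following holds for large $J$. Let $q$ be any latent class distribution whose class and category probabilities are all within $\eta$ of the true ones. Then, for every conditional distribution of $U$ given $(B,W)$,*
$$
E\log\frac{P(U\mid B,W)}{q(U\mid W)}\ge(1-\kappa)\,c_0L\,I(B;U).
$$

*Proof.* Given $A=a$ and for $u\ne a$, the sum $\sum_j\log(g_{aj}/g_{uj})(W_j)$ has bounded independent terms and mean at least $L$. It differs from $\log\{q(a\mid W)/q(u\mid W)\}$ by $O(\eta J+1)$. For small $\eta$, Hoeffding's inequality shows that, with probability at least $1-e^{-cJ}$,
$$
\frac{q(u\mid W)}{q(A\mid W)}\le e^{-(1-\kappa/4)L}\quad\text{for all }u\ne A.\tag{S9}
$$
In particular, $\tilde\pi=E\,q(\cdot\mid W)$ differs from the distribution of $A$ by $o(1)$.

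For a vector $v$ indexed by profiles, let $\operatorname{osc}(v)=\max_uv_u-\min_uv_u$. Suppose $\operatorname{osc}(v)\le(1-\kappa/2)L$ and $0\le x\le1$. On the event (S9), the distribution proportional to $q(u\mid W)e^{xv_u}$ puts exponentially small mass outside $A$. The variance of $v_u$ under it, averaged over $W$, is therefore at most $e^{-cJ}\operatorname{osc}(v)^2$. Taylor's theorem in $x$ gives
$$
E\log\sum_uq(u\mid W)e^{v_u}\le v^\top\tilde\pi+e^{-cJ}\|v\|_2^2 .\tag{S10}
$$

Put $\delta_b=P(U=\cdot\mid B=b)-\tilde\pi$ and
$$
\beta=\frac{(1-\kappa/2)L}{1+\operatorname{osc}(\tilde\pi)} .
$$
Then $v=\beta\delta_b$ satisfies the oscillation bound. Apply the Gibbs inequality $\mathrm{KL}(r\|q)\ge v^\top r-\log\sum_uq_ue^{v_u}$ for each value of $W$. Since $B$ and $W$ are independent, (S10) yields
$$
E\Big\{\log\frac{P(U\mid B,W)}{q(U\mid W)}\,\Big|\,B=b\Big\}\ge(\beta-e^{-cJ}\beta^2)\|\delta_b\|_2^2=\{1-o(1)\}\beta\|\delta_b\|_2^2 .
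$$
On the other hand,
$$
I(B;U)\le E\,\mathrm{KL}(\tilde\pi+\delta_B\,\|\,\tilde\pi)\le \frac{E\|\delta_B\|_2^2}{\min_u\tilde\pi_u}.
$$
As $\operatorname{osc}(\tilde\pi)\le1$, this proves the lemma with $c_0=\varepsilon/2$.

In the setting of (b), $\operatorname{osc}(\tilde\pi)=o(1)$. For Bernoulli distributions,
$$
\frac{\mathrm{KL}(x\,\|\,y)}{(x-y)^2}=\int_0^1\frac{(1-r)\,dr}{m_r(1-m_r)},\qquad m_r=y+r(x-y).
$$
This is convex in $x$, so it is largest at $x=0$ or $x=1$. Both endpoint values tend to $4\log2$ as $y\to1/2$. Hence $I(B;U)\le\{2\log2+o(1)\}E\|\delta_B\|_2^2$, which gives $c_0=1/(2\log2)$. ∎

If $e<\varepsilon$, the best predictor of $A$ from $U$ takes every value and is therefore a bijection. Relabel $U$ so that $P(U\ne A)=e$. The probabilities of the distribution $q$ in Step 1 are then within $Ce$ of the true ones. Also, $\mathcal E$ exceeds the left side of Lemma S1 by $E\log\{P(W)/q(W)\}\ge0$. For each $\kappa$ there is thus $e_0>0$ such that, for large $J$,
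$$
e<e_0\quad\Longrightarrow\quad\mathcal E\ge(1-\kappa)c_0L\,I(B;U).\tag{S11}
$$

**Step 3. A bound away from the true classes.** Let $W_j'$ be a fresh response to item $j$, drawn given $A$ independently of everything else. Conditional independence of the items gives
$$
\sum_jI(W_j;U\mid A)\le I(W;U\mid A)\le C.
$$
By Pinsker's inequality, the distributions of $(U,W_j)$ and $(U,W_j')$ are within $I(W_j;U\mid A)^{1/2}$ in total variation. Entropy on a bounded alphabet is Hölder continuous with exponent $1/2$. Therefore
$$
\sum_j|I(W_j;U)-I(W_j';U)|\le C\sum_jI(W_j;U\mid A)^{1/4}\le CJ^{3/4}.
$$
Put $S=\sum_jI(A;W_j)$, so that $0\le S-T=I(A;W)\le C$. Since $I(W'_j;U)=I(A;W_j)-I(A;W_j'\mid U)$,
$$
M=S-\sum_jI(A;W_j'\mid U)+O(J^{3/4}).\tag{S12}
$$
Let $r_a=P(A=a\mid U=u)$. Pinsker's inequality and the triangle inequality give
$$
I(A;W_j'\mid U=u)\ge\tfrac12\sum_{a,a'}r_ar_{a'}\,\mathrm{TV}(g_{aj},g_{a'j})^2.
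$$
By (C4), the sum over $j$ is at least $\tfrac12\varepsilon^3J(1-\max_ar_a)$. Combining this with (S8) and (S12),
$$
\mathcal E\ge\tfrac12\varepsilon^3Je-CJ^{3/4}.\tag{S13}
$$

**Step 4. Proof of (a).** Take $\kappa=1/2$. If $e<e_0$, use (S11). Otherwise use (S13) and $I(B;U)\le\log2$. In both cases $\mathcal E\ge cJ\,I(B;U)$, so $K^*(\Psi)\ge cJ$.

The bound $K^+\le CJ$ follows from $P(A_l=x\mid W)\ge\varepsilon^{J+1}$ and $P(A_l=x)\le1-\varepsilon$. Finally, (S9) with $q=p_{\psi_0}$ shows that $E\operatorname{Cov}(A\mid W)$ is exponentially small. The eigenvalues of $\operatorname{Cov}(A)$ are bounded below, so $1-\rho_1\le e^{-cJ}$.

**Step 5. The value of $K^\circ$ and the upper bound in (3).** Assume the setting of (b). Applying Lemma S1 with $q=p_{\psi_0}$ directly to (S7) gives $K^\circ\ge\{1-o(1)\}L/(2\log2)$. By Bayes' rule and convexity of divergence,
$$
E\{-\log P(A=x\mid W)\}=\log2+\mathrm{KL}(P_W\,\|\,P_{W\mid A=x})\le\log2+\tfrac12\sum_j\mathrm{KL}(g_{1-x,j}\,\|\,g_{xj}).
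$$
Thus $K^\circ\le K^+\le1+L/(2\log2)$, which proves the formula for $K^\circ$.

Next take $p=1/2$ and working prevalence $1/2$. Let the working loadings tend to zero with the true item margins, and let $f(a)\to a$. Then $G_t\to(t-1)\log2-T$. Hence $K^*(\Psi)\le1+T/\log2$ for every $J$.

**Step 6. The lower bound in (3).** Let $F(x)$ be the value that $\sum_jI(A;W_j)$ would take if the prevalence were $x$. Then
$$
F(0)=F(1)=0,\qquad F(1/2)=S,\qquad \min\{F'(0),-F'(1)\}=L.
$$
Differentiating the binary entropy and using (C4) gives $F''\le-4\varepsilon^3J$. With $y=\min(x,1-x)$, it follows that
$$
S\ge\tfrac12\varepsilon^3J,\qquad L\ge2S+\varepsilon^3J,\qquad F(x)\ge2yS+2\varepsilon^3J\,y(\tfrac12-y).\tag{S14}
$$
In particular, $cJ\le T\le S\le J\log2$ for large $J$.

We must show that $\mathcal E\ge(1+T/\log2)\,I(B;U)$. Take $\kappa=\varepsilon^3/8$ and the corresponding $e_0$. For large $J$, (S14) gives $(1-\kappa)L\ge2T+2\log2$. So (S11) settles the case $e<e_0$.

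Assume from now on that $e\ge e_0$. Since $I(B,W;U)\ge I(B;U)$, it suffices by (S8) to prove
$$
M\le T\Big\{1-\frac{I(B;U)}{\log2}\Big\}.\tag{S15}
$$
Let $d$ be the smallest error probability in predicting $U$ from $B$. Concavity of the binary entropy gives $H(U\mid B)\ge2d\log2$. The right side of (S15) is therefore at least
$$
T\Big\{1-\frac{H(U)}{\log2}+2d\Big\}\ge 2dT.\tag{S16}
$$

*Case 1: $d\le d_0$, for a small constant $d_0>0$.* Let $\hat U(B)$ be the best predictor, and put $m=\min_uP(U=u)\ge d$. Because $\hat U$ is independent of $W$,
$$
|\operatorname{Cov}(W_j,U)|=|\operatorname{Cov}(W_j,U-\hat U)|\le d.
$$
The mutual information of two binary variables is at most their chi-square divergence from independence, which is their squared correlation. Hence $M\le CJd^2/m$.

If $m\ge1/4$, then $M\le4CJd^2\le2dT$ when $d_0$ is small. If $m<1/4$, then $M\le CJd_0$, while $1-H(U)/\log2$ is bounded below by a positive constant. For small $d_0$, (S16) gives (S15) in both situations.

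*Case 2: $d>d_0$.* Let $Y=\min_aP(A=a\mid U)$, so that $EY=e$. By (S12) and (S14),
$$
M\le(1-2e)S-2\varepsilon^3J\,E\{Y(\tfrac12-Y)\}+CJ^{3/4}.\tag{S17}
$$
Put $r_{ab}=P(U=1\mid A=a,B=b)$. As $A$ is uniform and independent of $B$, we have $P(U=1\mid B=b)=\bar r_b:=(r_{0b}+r_{1b})/2$. Consequently,
$$
1-2e=|E(r_{1B}-r_{0B})|\le2E\min(\bar r_B,1-\bar r_B)=2d .
$$
If $1-2e\le d_0$, the first term of (S17) is at most $2dS-d_0S$.

Otherwise $e_0\le e\le(1-d_0)/2$. The quantity $E\{Y(\tfrac12-Y)\}$ is continuous in the joint distribution of $(A,U)$. It vanishes only if $P(A=1\mid U)\in\{0,\tfrac12,1\}$ almost surely. Since $U$ is binary and $A$ is uniform, that forces $e=0$ or $e=1/2$. By compactness, the quantity is bounded below by a positive constant on the present range of $e$.

In either situation, (S17) gives
$$
M\le2dS-cJ+CJ^{3/4}\le2dT
$$
for large $J$, because $S-T\le\log2$. This proves (S15), and with it (3). ∎
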